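# The Critical Step of the Stochastic Douglas-Rachford Algorithm, with Application to Overlapping Group Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the constant steps for which the stochastic Douglas-Rachford algorithm is stable. They form an interval $(0,\gamma_c)$, and $\gamma_c$ has an explicit formula in terms of the domains and recession functions of the two random functions. No smoothness is assumed. The critical step is infinite when one function is finite-valued. It can be finite for a linear program with a compact feasible set, and exchanging the two functions can make it infinite again. Above $\gamma_c$, the iterates escape at an explicit velocity. Near $\gamma_c$, for finitely many piecewise linear-quadratic functions and a unique critical direction, they follow a single-server queue up to a logarithmic error. This gives the exact blow-up law of the invariant measures.

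## 1. Introduction

Let $\mathsf X$ be a Euclidean space and consider the problem
$$\min_{x\in\mathsf X}F(x)+G(x),\qquad F(x)=\mathbb E f(x,\xi),\quad G(x)=\mathbb E g(x,\xi),\tag{1}$$
where $f(\cdot,s)$ and $g(\cdot,s)$ are proper, lower semicontinuous and convex. Given a step $\gamma>0$ and i.i.d. copies $(\xi_n)$ of $\xi$, independent of $x_0$, the stochastic Douglas-Rachford algorithm is
$$\begin{aligned}y_{n+1}&=\operatorname{prox}_{\gamma f(\cdot,\xi_{n+1})}(x_n),\\ z_{n+1}&=\operatorname{prox}_{\gamma g(\cdot,\xi_{n+1})}(2y_{n+1}-x_n),\\ x_{n+1}&=x_n+z_{n+1}-y_{n+1}.\end{aligned}\tag{2}$$

It combines two methods that need no bound on the step. The deterministic Douglas-Rachford algorithm converges for every $\gamma$ under the usual conditions [2]. The stochastic proximal point method satisfies a stability estimate for every $\gamma$ [3].

Salim, Bianchi and Hachem [1] cite numerical stability as a reason to use (2), but their analysis, which follows [4], concerns small steps. They assume in particular that $f(\cdot,s)$ has a Lipschitz gradient. They show that the invariant measures of $(x_n)$ form a nonempty tight set when $\gamma$ is below an unspecified $\gamma_0$, and then let $\gamma\to0$. This leaves a question: *for which steps is (2) stable?*

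The closest later work is that of Hermer, Luke and Sturm [5, Prop. 4.3]. They prove that (2) converges in distribution, without smoothness, *provided that* an invariant measure exists. Their sufficient conditions for existence involve maps with compact range or an a priori bound on the iterates.

We give a necessary and sufficient condition for stability in terms of $f$ and $g$. In the setting of [1], every step turns out to be stable. When both functions carry constraints, there can be a phase transition that neither parent method has. We locate it and describe the iterates on both sides.

Section 2 fixes the notation and Section 3 states the results. They are proved in Section 4 and applied to overlapping group constraints in Section 5.

## 2. Notations

The variable $\xi$ has law $\mu$ on a space $\Xi$, and $f,g$ are normal integrands. The quantities below are then measurable in $s$ [7, Ch. 14]. We write $f_s=f(\cdot,s)$ and $g_s=g(\cdot,s)$.

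The support function of a set $C$ is $\sigma_C$, and the recession cone of a closed convex set is $\operatorname{rec}C$. The recession function of a proper closed convex function $\phi$ is
$$\phi^\infty(q)=\lim_{t\uparrow\infty}\frac{\phi(y+tq)-\phi(y)}t,\qquad y\in\operatorname{dom}\phi .$$
The quotient is nondecreasing in $t$, and $\phi^\infty=\sigma_{\operatorname{dom}\phi^*}$ [6, Thms. 8.5, 13.3]. In particular, $\langle q,\alpha\rangle\le\phi^\infty(q)$ for every subgradient $\alpha$ of $\phi$.

Write (2) as $x_{n+1}=T_\gamma(x_n,\xi_{n+1})$. Set $W_\gamma(x,s)=x-T_\gamma(x,s)$ and $\bar W_\gamma(x)=\mathbb E W_\gamma(x,\xi)$. The map $T_\gamma(\cdot,s)$ is firmly nonexpansive [2], which means that $W=W_\gamma(\cdot,s)$ satisfies
$$\langle x-x',Wx-Wx'\rangle\ge\|Wx-Wx'\|^2.\tag{3}$$
Let $P_\gamma$ be the transition kernel of $(x_n)$ and $I_\gamma$ its set of invariant probability measures. The step $\gamma$ is called **stable** if $I_\gamma$ is nonempty and tight.

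Let $D_s=\operatorname{dom}f_s-\operatorname{dom}g_s$. For $u\in\mathsf X$, let $q_s(u)$ be the projection of $u$ onto $\operatorname{rec}(\operatorname{cl}\operatorname{dom}f_s)$, and let $p_s(u)=u-q_s(u)$. These two vectors are orthogonal. Define
$$a(u,s)=\sigma_{D_s}(p_s(u)),\qquad b(u,s)=(f_s^\infty+g_s^\infty)(q_s(u)),\qquad h_\gamma=a+\gamma b .$$
Their integrals in $s$ are denoted $a(u)$, $b(u)$ and $h_\gamma(u)$.

## 3. Main stability theorems

**Assumption 1.** There are $x_\circ\in\mathsf X$ and $\varphi,\chi\in L^2(\mu;\mathsf X)$ such that $f(x_\circ,\cdot)$ and $g(x_\circ,\cdot)$ are integrable, and $\varphi(s)\in\partial f_s(x_\circ)$, $\chi(s)\in\partial g_s(x_\circ)$ almost surely.

**Assumption 2.** The function $F+G$ is coercive.

**Assumption 3.** Almost surely, $0\in\operatorname{int}D_s$.

Under Assumption 1, $a(u,s)\ge0$ and $b(u,s)\ge-\|u\|\,\|\varphi(s)+\chi(s)\|$. Hence $a(u)\in[0,\infty]$ and $b(u)\in(-\infty,\infty]$ are well defined. The **critical step** is
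$$\gamma_c=\inf\left\{\frac{a(u)}{|b(u)|}:\ \|u\|=1,\ b(u)<0\right\},\qquad\inf\emptyset=\infty.\tag{4}$$
When $\gamma_c$ is finite, a minimizer in (4) is called a *critical direction*.

**Theorem 1.** *Under Assumptions 1–3, $\gamma_c>0$, and a step $\gamma$ is stable if and only if $\gamma<\gamma_c$. More precisely:*

*(i) If $\gamma<\gamma_c$, the first moments of the elements of $I_\gamma$ are uniformly bounded. From every initial law, $x_n$ converges in distribution to an element of $I_\gamma$.*

*(ii) If $\gamma=\gamma_c$, a critical direction exists. The set $I_\gamma$ is empty unless $h_\gamma(u,\xi)=0$ almost surely for every critical direction $u$.*

*(iii) If $\gamma>\gamma_c$, then $h_\gamma$ has a unique minimizer $u$ on the unit sphere, and $h_\gamma(u)<0$. From every initial law, almost surely,*
$$\frac{x_n}n\to|h_\gamma(u)|\,u,\qquad\limsup_n\frac{\|y_n\|}n>0 .$$

**Corollary.** *Under Assumptions 1–3, every step is stable in each of the following cases:*

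*(a) the cone $\operatorname{rec}(\operatorname{cl}\operatorname{dom}f_s)$ is almost surely constant;*

*(b) $D_s=\mathsf X$ almost surely;*

*(c) $f_s+g_s$ is almost surely bounded below.*

The second theorem describes the transition under one more assumption.

**Assumption 4.** The set $\Xi$ is finite and the functions $f_s,g_s$ are piecewise linear-quadratic. Moreover, $\gamma_c<\infty$ and there is only one critical direction $u$.

Let $d(x)$ be the distance from $x$ to the ray $\mathbb R_+u$, and let $v=\mathbb E\,h_{\gamma_c}(u,\xi)^2$. With the same samples as in (2), define
$$Q_0=\langle u,x_0\rangle_+,\qquad Q_{n+1}=\big(Q_n-h_\gamma(u,\xi_{n+1})\big)_+ .$$
This is Lindley's recursion for the waiting times of a single-server queue.

**Theorem 2.** *Under Assumptions 1–4, there are a neighborhood $\Gamma$ of $\gamma_c$ and a constant $C$ such that, for all $\gamma\in\Gamma$, $x_0\in\mathsf X$ and $n\ge0$,*
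$$\mathbb E\max_{k\le n}\|x_k-Q_ku\|\le C\big(d(x_0)+\log(n+2)\big).\tag{5}$$
*If $v>0$, the following limits hold in distribution.*

*(i) At $\gamma=\gamma_c$, $\ x_n/\sqrt n\to\sqrt v\,|\mathcal N|\,u$, where $\mathcal N$ is standard normal.*

*(ii) Let $x^\gamma$ have any law in $I_\gamma$, and let $\mathcal E$ be exponential with mean one. As $\gamma\uparrow\gamma_c$,*
$$\Big(1-\frac\gamma{\gamma_c}\Big)x^\gamma\to\frac v{2a(u)}\,\mathcal E\,u .$$

The mechanism is as follows. Far away in direction $u$, the constraints of sample $s$ pull the iterate back by at most $a(u,s)$, whatever the step. The cost acts on the free part $q_s(u)$, with a strength proportional to $\gamma$. Coercivity controls the mean slope along a fixed direction. It does not control the mean slope along a direction that changes with the sample, so $b(u)$ can be negative.

Assumption 3 is the usual qualification condition, imposed on each sample. It cannot simply be dropped: if $f_s$ and $g_s$ are both the indicator of $\{0\}$, every law is invariant.

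In [1], $f_s$ is finite-valued, so Assumption 3 and case (a) hold. Assumptions 6 and 7 of [1] give our Assumptions 1 and 2. Thus every step is stable in that setting, even without the differentiability, Lipschitz, linear regularity and growth conditions. Our results concern stability, and do not bound the distance from the invariant laws to the solutions of (1).

## 4. Proofs

Since $x_\circ=\operatorname{prox}_{\gamma f_s}(x_\circ+\gamma\varphi(s))=\operatorname{prox}_{\gamma g_s}(x_\circ+\gamma\chi(s))$, nonexpansiveness gives
$$\|W_\gamma(x_\circ,s)\|\le\gamma(3\|\varphi(s)\|+\|\chi(s)\|).$$
Hence $W_\gamma(x,\cdot)\in L^2$ for every $x$. The map $\bar W_\gamma$ is continuous and monotone, so $\mathcal K_\gamma=\operatorname{cl}\operatorname{ran}\bar W_\gamma$ is convex [7, Thm. 12.41].

We use a standard comparison principle. For finite measurable functions $V,\phi\ge0$,
$$P_\gamma V\le V-\phi+C\quad\Longrightarrow\quad\frac1n\sum_{k<n}P_\gamma^k\phi\le C+\frac Vn\ \text{ and }\ \sup_{\pi\in I_\gamma}\pi(\phi)\le C.\tag{6}$$
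The first bound follows by summation. It gives $\pi(\phi\wedge M)\le\pi(M\wedge(C+V/n))$, and the second follows by letting $n$ and then $M$ tend to infinity.

### 4.1. The mean displacement

The first lemma rests on the range formula of Bauschke, Hare and Moursi [8]. Displacements of finite averages of firmly nonexpansive maps are studied in [9].

**Lemma 1.** *The function $h_\gamma(\cdot,s)$ is the support function of $\operatorname{ran}W_\gamma(\cdot,s)$, and $h_\gamma(\cdot)$ is that of $\mathcal K_\gamma$. If $\langle u,W_\gamma(x,s)\rangle=h_\gamma(u,s)$, then $W_\gamma(x+tu,s)=W_\gamma(x,s)$ for all $t\ge0$.*

*Proof.* Fix $s$, and let $W=W_\gamma(\cdot,s)$ and $R=\operatorname{dom}f_s^*+\operatorname{dom}g_s^*$. By [8, Thm. 5.2], applied to the subdifferentials of $\gamma f_s$ and $\gamma g_s$,
$$\operatorname{cl}\operatorname{ran}W=\operatorname{cl}(D_s\cap\gamma R).$$
Moreau's identity gives $\operatorname{dom}g_s+\gamma\operatorname{dom}g_s^*=\mathsf X$. Hence $\gamma R-D_s=\mathsf X$, and the relative interiors of $D_s$ and $\gamma R$ meet. By [6, Cor. 16.4.1],
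$$\sigma_{\operatorname{ran}W}(u)=\inf_{p+q=u}\Big[\sigma_{\operatorname{dom}f_s}(p)+\sigma_{\operatorname{dom}g_s}(-p)+\gamma f_s^\infty(q)+\gamma g_s^\infty(q)\Big].$$

Suppose the bracket is finite. Then $q$ belongs to the recession cones of both closed domains. Also, $p$ is polar to the first cone and $-p$ is polar to the second. Thus $\langle p,q\rangle=0$, and uniqueness in Moreau's cone decomposition gives $(p,q)=(p_s(u),q_s(u))$. The infimum therefore equals $h_\gamma(u,s)$, whether or not it is finite.

By (3), $t\mapsto\langle u,W(tu)\rangle$ is nondecreasing. For any $x$, the vector $e=W(tu)-Wx$ satisfies
$$t\langle u,e\rangle\ge\|e\|^2+\langle x,e\rangle\ge-\|x\|^2/4 .$$
Hence $\langle u,W(tu)\rangle\uparrow h_\gamma(u,s)$ as $t\uparrow\infty$. Monotone convergence gives $\sigma_{\mathcal K_\gamma}(u)=h_\gamma(u)$.

Under the hypothesis of the last claim, $e=W(x+tu)-Wx$ satisfies $\|e\|^2\le t\langle u,e\rangle\le0$. ∎

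**Lemma 2.** *If $W$ satisfies (3), then for all $x,x'$,*
$$\|x-Wx\|^2\le\|x\|^2-2\langle x,Wx'\rangle+\|x'-Wx'\|^2+\|Wx'\|^2 .$$

*Proof.* Let $w=Wx'$ and $e=Wx-w$. By (3), $\langle x,e\rangle\ge\langle x',e\rangle+\|e\|^2$. Therefore
$$\begin{aligned}\|x-Wx\|^2-\|x\|^2+2\langle x,w\rangle&=\|e+w\|^2-2\langle x,e\rangle\\&\le\|w\|^2+2\langle w-x',e\rangle-\|e\|^2\le\|w\|^2+\|w-x'\|^2.\qquad∎\end{aligned}$$

For a unit vector $u$ with $h_\gamma(u)<\infty$, define the slack
$$\psi_\gamma(x,s)=h_\gamma(u,s)-\langle u,W_\gamma(x,s)\rangle\ge0 .$$
Set $Z_n=\langle u,x_n\rangle$, $H_n=h_\gamma(u,\xi_n)$ and $S_n=H_1+\dots+H_n$. The $H_n$ are i.i.d. and integrable, and
$$Z_{n+1}=Z_n-H_{n+1}+\psi_\gamma(x_n,\xi_{n+1}).\tag{7}$$

### 4.2. Proof of Theorem 1 and of the Corollary

Monotone convergence and coercivity give
$$\int(f_s^\infty+g_s^\infty)(q)\,\mu(ds)=(F+G)^\infty(q)>0\qquad(q\ne0).\tag{8}$$
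Let $\|u\|=1$. If $a(u)=0$, Assumption 3 forces $p_s(u)=0$ almost surely, so $b(u)>0$ by (8). Consequently, $h_\gamma(u)\le0$ if and only if $b(u)<0$ and $a(u)/|b(u)|\le\gamma$.

If $\gamma_c<\infty$, the sets $\{u:\|u\|=1,\ h_\gamma(u)\le0\}$ with $\gamma>\gamma_c$ are nonempty and nested. They are compact by Lemma 1. A common point is a critical direction, and it satisfies $a(u)>0$. Hence $\gamma_c>0$.

**Below the critical step.** Here $h_\gamma>0$ on the unit sphere. By Lemma 1, the open sets $\{u:\langle u,\bar W_\gamma(x')\rangle>0\}$, $x'\in\mathsf X$, cover the sphere. So there are a finite set $A$ and $\delta>0$ with $\max_{x'\in A}\langle x,\bar W_\gamma(x')\rangle\ge\delta\|x\|$ for all $x$. Lemma 2 yields
$$\mathbb E\|T_\gamma(x,\xi)\|^2\le\|x\|^2-2\delta\|x\|+C .$$
By (6), the Cesàro means of the laws of the chain started at $0$ are tight. The kernel is Feller, so $I_\gamma\neq\emptyset$. Again by (6), every invariant law has first moment at most $C/(2\delta)$, so $\gamma$ is stable.

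By [5, Thm. 2.9], if an i.i.d. iteration of firmly nonexpansive maps of a Euclidean space has an invariant law, it converges in distribution to an invariant law from every initial law. This proves (i).

**At the critical step.** Let $u$ be critical, so that $\mathbb EH_1=0$. Suppose $\pi\in I_\gamma$, and start the chain from $\pi$. By (7),
$$\frac1n\sum_{k<n}\psi_\gamma(x_k,\xi_{k+1})=\frac{Z_n-Z_0+S_n}n\to0\quad\text{in probability}.$$
The summands are stationary and nonnegative, so they vanish almost surely by the ergodic theorem. Then the random walk $S_n=Z_0-Z_n$ is tight, which forces $H_1=0$ almost surely. This proves (ii).

Since $\psi_\gamma=0$ holds $\pi\otimes\mu$-almost everywhere, Lemma 1 gives $T_\gamma(x+tu,s)=T_\gamma(x,s)+tu$ almost everywhere, for all $t\ge0$. All translates of $\pi$ along $\mathbb R_+u$ are therefore invariant. Thus $I_\gamma$ is either empty or not tight.

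**Above the critical step.** The velocity statement is a random counterpart of Pazy's theorem [10]; see [11] for the case of coordinate updates. Let $u$ minimize $h_\gamma$ on the sphere. Then $m=-h_\gamma(u)>0$ is the distance from $0$ to $\mathcal K_\gamma$. By (7) and the law of large numbers,
$$\liminf_n Z_n/n\ge m\quad\text{almost surely}.\tag{9}$$

Trajectories driven by the same samples stay at bounded distance, so we may take $x_0=0$. By nonexpansiveness, the variables $\|T_\gamma(\cdot,\xi_n)\circ\dots\circ T_\gamma(\cdot,\xi_{k+1})(0)\|$, $k<n$, form a subadditive process. The subadditive ergodic theorem gives $\|x_n\|/n\to\ell:=\lim\mathbb E\|x_n\|/n$ almost surely.

Fix $\eta>0$ and choose $x'$ with $\|\bar W_\gamma(x')\|\le m+\eta$. By Lemma 2, $r_n=(\mathbb E\|x_n\|^2)^{1/2}$ satisfies
$$r_{n+1}^2\le r_n^2+2(m+\eta)r_n+C .$$
By induction, $r_n\le(m+2\eta)n+C/(2\eta)$. Hence $\ell\le m$, which together with (9) gives $x_n/n\to mu$. In particular, $u$ is unique and $I_\gamma=\emptyset$.

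Let $q=q_{\xi_{n+1}}(u)$, so that $\|q\|\le1$ and $\langle q,u\rangle=\|q\|^2$. Since $(x_n-y_{n+1})/\gamma$ is a subgradient of $f_{\xi_{n+1}}$,
$$\|y_{n+1}\|\ge\langle q,y_{n+1}\rangle\ge nm\|q\|^2-\|x_n-nmu\|-\gamma f^\infty_{\xi_{n+1}}(q).$$
Because $b(u)<0$, the event $\{\|q\|\ge1/M,\ f^\infty_{\xi_{n+1}}(q)\le M\}$ has positive probability for some $M$. It almost surely occurs for infinitely many $n$, which proves (iii). ∎

**Proof of the Corollary.** In case (a), $q_s(u)$ does not depend on $s$, so $b(u)\ge0$ by (8). In case (b), $a(u)<\infty$ forces $q_s(u)=u$ almost surely, so again $b(u)\ge0$. In case (c), $f_s^\infty+g_s^\infty\ge0$. In each case (4) gives $\gamma_c=\infty$. ∎

### 4.3. Proof of Theorem 2

The plan is borrowed from state space collapse in queueing theory [12, 13]. The fact specific to (2) is that the slack vanishes in a cone around the critical ray. We may assume that each point of $\Xi$ has positive mass. Below, $\Gamma\subset(0,\infty)$ is a compact neighborhood of $\gamma_c$, shrunk when necessary, and all constants are uniform over $\Gamma$.

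**Lemma 3.** *There are $\Gamma$ and $K$ such that, for $\gamma\in\Gamma$, the inequality $\psi_\gamma(x,s)>0$ implies $\|x\|\le K(1+d(x))$.*

*Proof.* Otherwise there are a fixed $s$, steps $\gamma_k\to\gamma_c$ and points $x^k$ with
$$t_k=\|x^k\|\to\infty,\qquad x^k/t_k\to u,\qquad\psi_{\gamma_k}(x^k,s)>0.$$
Let $y^k,z^k$ be the corresponding proximal points in (2), and set
$$\alpha^k=(x^k-y^k)/\gamma_k\in\partial f_s(y^k),\qquad\beta^k=(2y^k-x^k-z^k)/\gamma_k\in\partial g_s(z^k).$$
Then $W_{\gamma_k}(x^k,s)=y^k-z^k=\gamma_k(\alpha^k+\beta^k)$. With $p=p_s(u)$ and $q=q_s(u)$, the slack is a sum of four finite nonnegative terms:
$$\begin{aligned}\psi_{\gamma_k}(x^k,s)={}&[\sigma_{\operatorname{dom}f_s}(p)-\langle p,y^k\rangle]+\gamma_k[f_s^\infty(q)-\langle q,\alpha^k\rangle]\\&+[\sigma_{\operatorname{dom}g_s}(-p)+\langle p,z^k\rangle]+\gamma_k[g_s^\infty(q)-\langle q,\beta^k\rangle].\end{aligned}\tag{10}$$

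By nonexpansiveness, $(y^k,\alpha^k)/t_k$ is bounded. Pass to a subsequence converging to $(\bar y,\bar\alpha)$, so that $\bar y+\gamma_c\bar\alpha=p+q$. Nonnegativity of the first two brackets gives $\langle p,\bar y\rangle\le0$ and $\langle q,\bar\alpha\rangle\le0$. Monotonicity of $\partial f_s$ gives $\langle\bar y,\bar\alpha\rangle\ge0$. As $\langle p,q\rangle=0$,
$$\|\bar y-q\|^2=\langle\bar y-q,\,p-\gamma_c\bar\alpha\rangle\le0 .$$
Thus $(\bar y,\bar\alpha)=(q,p/\gamma_c)$.

The graph of $\partial f_s$ is a finite union of polyhedra [7, Prop. 12.30]. Along a further subsequence, $(y^k,\alpha^k)$ stays in one of them, and $(q,p/\gamma_c)$ lies in its recession cone. So for all $t\ge0$ and $y'\in\operatorname{dom}f_s$,
$$f_s(y')\ge f_s(y^k+tq)+\langle\alpha^k+tp/\gamma_c,\ y'-y^k-tq\rangle .$$
The term in $t^2$ vanishes. Dividing by $t$, letting $t\to\infty$ and taking the supremum over $y'$, we get
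$$[f_s^\infty(q)-\langle q,\alpha^k\rangle]+\gamma_c^{-1}[\sigma_{\operatorname{dom}f_s}(p)-\langle p,y^k\rangle]\le0 .$$
Hence the first two brackets of (10) vanish along the subsequence.

Now $(2y^k-x^k)/t_k\to q-p$. The same argument, applied to $g_s$ with $-p$ in place of $p$, makes the last two brackets vanish along a further subsequence. This contradicts $\psi_{\gamma_k}(x^k,s)>0$. ∎

Write each $x$ as $x=tu+r$ with $t=\langle u,x\rangle_+$, so that $\|r\|=d(x)$.

**Lemma 4.** *There are $\Gamma$, $\delta>0$ and a finite set $A$ such that, for each $\gamma\in\Gamma$ and each $x=tu+r$, some $x'\in A$ satisfies*
$$W_\gamma(x'+tu,\cdot)=W_\gamma(x',\cdot),\qquad\langle tu,\bar W_\gamma(x')\rangle=t\,h_\gamma(u),\qquad\langle r,\bar W_\gamma(x')\rangle\ge\delta\|r\| .$$

*Proof.* The map $\bar W_{\gamma_c}$ is piecewise affine, so its range is a finite union of polyhedra. The range is therefore closed and equal to the convex set $\mathcal K_{\gamma_c}$, which is thus a polyhedron. Its support function $h_{\gamma_c}$ is nonnegative and vanishes exactly on $\mathbb R_+u$. So it contains $0$, with normal cone $\mathbb R_+u$, and it coincides near $0$ with $\{w:\langle u,w\rangle\le0\}$.

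Let $N=\dim\mathsf X$, let $(e_i)$ be an orthonormal basis of $u^\perp$, and let $\rho>0$ be small. Form a set $A_0$ by choosing one preimage under $\bar W_{\gamma_c}$ of each of the vectors $0$ and $\pm\rho e_i$.

For $x'\in A_0$, the nonnegative function $\psi_{\gamma_c}(x',\cdot)$ has mean zero, so it vanishes. By Lemma 1, adding a positive multiple of $u$ to $x'$ does not change $\bar W_{\gamma_c}(x')$. We may thus assume that $\|x'\|>K(1+d(x'))$. Lemma 3 then gives $\psi_\gamma(x',\cdot)=0$ for all $\gamma\in\Gamma$. With Lemma 1, this proves both equalities for every $x'\in A_0$.

Obtain $A$ by adding to $A_0$ a preimage of $-\rho u$. If $t>0$, then $r\perp u$, and some $x'\in A_0$ satisfies $\langle r,\bar W_{\gamma_c}(x')\rangle\ge\rho\|r\|/\sqrt N$. If $t=0$, then $\langle r,u\rangle\le0$, so some $x'\in A$ satisfies the same bound, and the two equalities are trivial. Continuity in $\gamma$ gives the claim with $\delta=\rho/(2\sqrt N)$. ∎

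**Distance to the ray.** Take $x'$ from Lemma 4, and apply Lemma 2 to the map $W_\gamma(\cdot+tu,s)$ at the points $r$ and $x'$. For a constant $L$, chosen also to bound $\|W_\gamma(x',s)\|$,
$$d(T_\gamma(x,s))^2\le\|T_\gamma(x,s)-tu\|^2\le d(x)^2-2\langle r,W_\gamma(x',s)\rangle+L .$$
If $d(x)\ge2L/\delta$, concavity of the square root gives
$$d(T_\gamma(x,\xi))\le d(x)-Y+\delta/4,\qquad Y=\langle r/\|r\|,W_\gamma(x',\xi)\rangle .$$
Here $|Y|\le L$ and $\mathbb EY\ge\delta$. With $\eta=\delta/L^2$, Hoeffding's lemma gives $\mathbb Ee^{-\eta Y}\le e^{-\eta\delta/2}$. If $d(x)<2L/\delta$, then $d(T_\gamma(x,s))$ is bounded. Hence
$$P_\gamma e^{\eta d}\le e^{-\eta\delta/4}e^{\eta d}+C .$$
It follows that $\mathbb Ee^{\eta d(x_k)}\le e^{\eta d(x_0)}+C$ for all $k$. Jensen's inequality and (6) give
$$\mathbb E\max_{k\le n}d(x_k)\le\frac1\eta\log\sum_{k\le n}\mathbb Ee^{\eta d(x_k)}\le d(x_0)+C\log(n+2),\qquad\sup_{\pi\in I_\gamma}\pi(d)\le C.\tag{11}$$

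**Coupling.** Let $\Delta_k=Z_k-Q_k$, so that $|\Delta_0|\le d(x_0)$. Compare (7) with Lindley's recursion.

- If $\Delta_{k+1}>\Delta_k$, then $\psi_\gamma(x_k,\xi_{k+1})>0$. By Lemma 3, $\Delta_{k+1}\le\|x_{k+1}\|\le\|x_k\|+C\le C'(1+d(x_k))$.
- If $\Delta_{k+1}<\Delta_k$, then $Q_{k+1}=0$. Hence $\Delta_{k+1}=Z_{k+1}\ge-d(x_{k+1})$.

By induction, $|\Delta_k|\le C(1+\max_{j\le k}d(x_j))$. Since $\|x_k-Q_ku\|\le d(x_k)+|\Delta_k|$, estimate (5) follows from (11).

**Limit laws.** The solution of Lindley's recursion is
$$Q_n=\max(Q_0-S_n,\,M_n),\qquad M_n=\max_{1\le k\le n}(S_k-S_n)\overset{\text{law}}=\max_{0\le k<n}(-S_k).$$
At $\gamma=\gamma_c$, the $H_n$ are bounded and centered, with variance $v$. Also $0\le Q_n-M_n\le Q_0+|H_1|$. Donsker's theorem and the reflection principle give $Q_n/\sqrt n\to\sqrt v\,|\mathcal N|$ in distribution. With (5), this proves (i).

For (ii), let $\varepsilon=1-\gamma/\gamma_c>0$, so that $h_\gamma(u)=\varepsilon a(u)$. Lemmas 2 and 4 give
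$$\mathbb E\|T_\gamma(x,\xi)\|^2\le\|x\|^2-2\varepsilon a(u)\langle u,x\rangle_++C .$$
Start the chain from the law of $x^\gamma$ and take $n=\lceil\varepsilon^{-3}\rceil$. By (6), $\mathbb EQ_0\le C/\varepsilon$. The sum $S_n$ has mean at least $a(u)\varepsilon^{-2}$ and variance $O(\varepsilon^{-3})$. So $\mathbb P(Q_0>S_n)\to0$, and $Q_n=M_n$ with probability tending to one.

Hoeffding's inequality gives, for some $c>0$,
$$\mathbb P(\exists k\ge n:S_k<0)\le\sum_{k\ge n}e^{-c\varepsilon^2k}\to0 .$$
Thus the total variation distance between the laws of $Q_n$ and $M=\sup_{k\ge0}(-S_k)$ tends to zero.

We now use Kingman's heavy traffic theorem [14, Thm. X.7.1]. For random walks with uniformly bounded increments, mean $-\theta\uparrow0$ and variance tending to $v>0$, it states that the maximum satisfies $2\theta M/v\to\mathcal E$ in distribution. Here $\theta=\varepsilon a(u)$.

Finally, (5) and (11) give $\varepsilon\,\mathbb E\|x_n-Q_nu\|=O(\varepsilon\log(1/\varepsilon))$. Since $x_n$ has the law of $x^\gamma$, (ii) follows. ∎

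## 5. Application to overlapping group constraints

In [1], algorithm (2) handles a penalty on overlapping groups by sampling one group at a time. We apply the same idea to budget constraints.

Let $G_1,\dots,G_m$ be nonempty proper subsets covering $\{1,\dots,N\}$, any two of which are linked by a chain of overlapping groups. Given gains $c_i>0$ and budgets $B_j>0$, consider the packing problem
$$\max\ \langle c,x\rangle\quad\text{subject to}\quad x\ge0,\qquad x\in C_j:=\Big\{x:\sum_{i\in G_j}x_i\le B_j\Big\}\ \text{ for all }j .$$
Let $\xi$ be uniform on $\{1,\dots,m\}$. With $\iota$ denoting the convex indicator, take
$$f_j=-\langle c,\cdot\rangle+\iota_{C_j},\qquad g_j=\iota_{\mathbb R_+^N}.$$
Both proximity operators are explicit. Assumption 1 holds at $x_\circ=0$, and Assumption 2 holds because the feasible set is compact. Assumption 3 holds because $D_j=C_j-\mathbb R_+^N=C_j$.

We have $p_j(u)=\lambda_j\mathbf 1_{G_j}$, where $\lambda_j$ is the positive part of the mean of $u$ over $G_j$. Finiteness of $b(u,j)$ requires $q_j(u)\ge0$. The coordinates of $q_j(u)$ in $G_j$ have a nonpositive sum, so they must all vanish. Thus $u$ equals $\lambda_j$ on $G_j$. Since the groups are linked, the only unit vector with $b(u)<\infty$ is $u=\mathbf 1/\sqrt N$. For this vector,
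$$a(u,j)=\frac{B_j}{\sqrt N},\qquad b(u,j)=-\frac{\kappa_j}{\sqrt N},\qquad\text{where }\kappa_j=\sum_{i\notin G_j}c_i .$$
Assumption 4 therefore holds, and
$$\gamma_c=\frac{\sum_jB_j}{\sum_j\kappa_j}.$$

Let $\bar B$ and $\bar\kappa$ be the means over $j$. For $\gamma>\gamma_c$, Theorem 1 gives
$$\frac{x_n}n\to\frac{\gamma\bar\kappa-\bar B}N\,\mathbf 1\quad\text{almost surely}.$$
If $B_j/\kappa_j$ is not constant, Theorem 2 gives, as $\gamma\uparrow\gamma_c$,
$$\Big(1-\frac\gamma{\gamma_c}\Big)x^\gamma\to\frac{\operatorname{Var}(B_\xi-\gamma_c\kappa_\xi)}{2N\bar B}\,\mathcal E\,\mathbf 1\quad\text{in distribution}.$$

The threshold can be small. Consider maximum fractional matching in a connected graph with $m\ge3$ vertices and $N$ edges, other than a star. The groups are the sets of edges at each vertex, and all gains and budgets equal one. Then $\gamma_c=m/(N(m-2))$, which is of order $1/N$.

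Finally, exchange the two functions, so that the projection onto $\mathbb R_+^N$ comes first. The problem and the cost per iteration are unchanged. The first domain is now deterministic, so every step is stable by case (a) of the Corollary. The deterministic algorithm converges in either order (see [15] for a comparison of the two), whereas for the stochastic algorithm the order decides whether large steps diverge.

## References

[1] A. Salim, P. Bianchi and W. Hachem, "A constant step stochastic Douglas-Rachford algorithm with application to non separable regularizations," arXiv:1804.00934, 2018.

[2] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.* 16, 1979.

[3] H. Asi and J. C. Duchi, "Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity," *SIAM J. Optim.* 29, 2019.

[4] P. Bianchi, W. Hachem and A. Salim, "A constant step Forward-Backward algorithm involving random maximal monotone operators," *J. Convex Anal.* 26, 2019.

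[5] N. Hermer, D. R. Luke and A. Sturm, "Nonexpansive Markov operators and random function iterations for stochastic fixed point problems," *J. Convex Anal.* 30, 2023. Numbering follows arXiv:2205.15897.

[6] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[7] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[8] H. H. Bauschke, W. L. Hare and W. M. Moursi, "On the range of the Douglas-Rachford operator," *Math. Oper. Res.* 41, 2016. Numbering follows arXiv:1405.4006.

[9] H. H. Bauschke and W. M. Moursi, "The magnitude of the minimal displacement vector for compositions and convex combinations of firmly nonexpansive mappings," arXiv:1712.00487, 2017.

[10] A. Pazy, "Asymptotic behavior of contractions in Hilbert space," *Israel J. Math.* 9, 1971.

[11] J. Paeng, J. Park and E. K. Ryu, "Coordinate-update algorithms can efficiently detect infeasible optimization problems," arXiv:2305.12211, 2023.

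[12] A. L. Stolyar, "MaxWeight scheduling in a generalized switch: state space collapse and workload minimization in heavy traffic," *Ann. Appl. Probab.* 14, 2004.

[13] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Systems* 72, 2012.

[14] S. Asmussen, *Applied Probability and Queues*, 2nd ed., Springer, 2003.

[15] H. H. Bauschke and W. M. Moursi, "On the order of the operators in the Douglas-Rachford algorithm," arXiv:1505.02796, 2015.
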